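# Optimal Estimation of Banded Covariance Operators with Unknown Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Ghattas, Chen, Sanz-Alonso and Waniorek determined the operator-norm minimax rate for Gaussian covariance operators whose kernel decays with Euclidean distance. Their estimator is tuned to the decay and to the effective dimension. This paper treats kernels that decay in an *unknown* metric, which may stretch Euclidean distances by a factor $L$. In physical dimension $d\ge2$ we find the minimax rate, up to constants, for every $L$ and every decay profile. A single estimator attains it without knowing the metric or any parameter of the class. For $N$ samples and decay of order $\alpha$, the Euclidean term $N^{-\alpha/(2\alpha+d)}$ persists as long as $L\lesssim N^{1/(2\alpha+d)}$. Past this threshold it acquires an unavoidable logarithmic factor, which we identify. Tapering, by contrast, loses a power of $L$ even with the best radius.

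## 1 Introduction

A covariance operator can be learned from few samples when each location interacts mainly with its neighbors. Existing minimax theory for such operators takes the neighbors as known. For many random fields they are not. When a field is carried by an incompressible flow, for instance, its regions of high correlation keep their volume but are drawn into thin, curved filaments. Any round window that contains a filament also contains a great deal of noise.

This paper determines the cost of not knowing the neighborhoods. Suppose that the kernel has tails of order $\alpha$ in an unknown metric with distortion $L$, and that the largest pointwise variance is comparable to the average one. Suppose also that the effective dimension is at most $r$, with $N\le r\le N^{O(1)}$. For $d\ge2$ we show that the minimax relative error is of order

$$
\left(\frac1N\log\Big(e+\frac{L\wedge r^{1/d}}{N^{1/(2\alpha+d)}}\Big)\right)^{\frac{\alpha}{2\alpha+d}}. \tag{1.1}
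$$

In particular, the distortion may grow polynomially with the sample size at no cost in rate. Our theorems cover all decay profiles, sample sizes and effective dimensions, and they need no continuity of the kernel or the sample paths.

### 1.1 Related work

#### 1.1.1 Banded operators: Euclidean metric

The closest work is that of Al-Ghattas, Chen, Sanz-Alonso and Waniorek [1], which extends the matrix theory of Cai, Zhang and Zhou [9]. Write $r(\mathcal C)=\mathrm{Tr}(\mathcal C)/\|\mathcal C\|$. They assume that the kernel satisfies $\sup_xk(x,x)\lesssim\mathrm{Tr}(\mathcal C)$, and that its $L^1$ tail beyond Euclidean distance $m\,r(\mathcal C)^{-1/d}$ is $O(\nu_m\|\mathcal C\|)$, where $\nu_1=1$. Set

$$
m_*=\min\big\{m:\nu_m\le\sqrt{m^d/N}\big\},\qquad \varepsilon_*=\max_m\big\{\nu_m\wedge\sqrt{m^d/N}\big\}.
$$

By their Theorem 2.5, the tapering estimator $\widehat{\mathcal C}_\kappa$ with radius $\kappa=m_*r(\mathcal C)^{-1/d}$ satisfies

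$$
\frac{\mathbb E\|\widehat{\mathcal C}_\kappa-\mathcal C\|}{\|\mathcal C\|}\lesssim\varepsilon_*+\Big(\sqrt{\frac{\log r(\mathcal C)}N}\vee\frac{\log r(\mathcal C)}N\Big). \tag{1.2}
$$

Their Theorem 2.8 is a matching lower bound. Their Remark 2.7 leaves adaptation to $\{\nu_m\}$ open.

#### 1.1.2 Banded matrices: Adaptation

Cai and Yuan [7, 8] adapt to the decay exponent by block thresholding, on the line and on lattices. Sun, Chen and Qiu [17] allow a different bandwidth along each axis of a lattice. Huang, Ing and Tsay [13] prove that banding and tapering with a data-driven bandwidth are minimax optimal. In these papers the neighborhoods are intervals or axis-parallel boxes in known coordinates.

#### 1.1.3 Unknown geometry

Modeling a nonstationary field through an unknown deformation of space goes back to Sampson and Guttorp [16]. Bickel and Lindner [5] consider banding relative to a metric and up to a permutation, but do not estimate the permutation. Thresholding [1, 2, 3] uses no geometry. Its guarantees rest on $L^q$-sparsity and on bounded sample paths, neither of which is assumed here. We know of no earlier minimax rate that accounts for the distortion of an unknown metric.

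#### 1.1.4 Other related topics

Several of our tools are borrowed.

- The selection rule is a version of the method of Goldenshluger and Lepski [11].
- Calibrating a penalty by an empirical mean of suprema follows [2].
- The low entropy of connected supports is familiar from structured sparsity [12, 14].
- Covering a connected set by a coarser one is a device from the theory of greedy lattice animals [10].
- The testing step of our lower bound is the usual one in sparse principal component analysis [4, 19].

### 1.2 Main contributions and outline

- Section 2.1 constructs the estimator and bounds its risk (Theorem 2.6). This gives the error (1.2) on a much larger class, with no knowledge of $\{\nu_m\}$, $r(\mathcal C)$ or the metric. The Euclidean case answers the adaptation question of [1].
- Section 2.2 proves the matching lower bound (Theorem 2.8). Its main ingredient is a family of incompressible deformations that sort small cubes with controlled distortion (Proposition 2.9).
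- Section 2.3 derives (1.1) and shows that tapering is suboptimal by a polynomial factor.
- Section 3 lists limitations. Appendix A contains the deferred proofs.

### 1.3 Notation

Throughout, $D=[0,1]^d$ and $[b]=\{1,\dots,b\}$. We write $|E|$ for the Lebesgue measure of $E$ and $P_E$ for multiplication by $\mathbf 1_E$ on $L^2(D)$. For a Hilbert–Schmidt operator $X$ and $S\subset D\times D$, the operator $T_SX$ is obtained by multiplying the kernel of $X$ by $\mathbf 1_S$. Dyadic cubes are closed, and connectedness refers to the Euclidean topology.

We fix an integer $A\ge5^d$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$ and $A$.

## 2 Estimating banded covariance operators with unknown geometry

### 2.1 Upper bound

**Definition 2.1.** Let $L\ge1$. An *$L$-geometry* is a metric $\rho$ on $\Omega=D$ or $\Omega=\mathbb R^d$, with closed balls $B_\rho(x,t)$, such that:

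- (a) $\rho(x,y)\le L\|x-y\|$ for all $x,y\in\Omega$;
- (b) every ball $B_\rho(x,t)$ is connected and has volume at most $At^d$;
- (c) every ball of radius $2t$ is covered by $A$ balls of radius $t$.

**Example 2.2.** The Euclidean metric is a $1$-geometry. If $\Phi$ is an $L$-Lipschitz homeomorphism of $\mathbb R^d$ that does not decrease volume, then $\|\Phi(x)-\Phi(y)\|$ is an $L$-geometry. Flatness is not required: a geodesic distance qualifies whenever it satisfies the Lipschitz, volume and doubling bounds.

Let $H\ge1$, and let $\nu=\{\nu_m\}_{m\ge1}$ be nonnegative and nonincreasing.

**Assumption 2.3.** We observe independent copies $u_1,\dots,u_N$ of a centered, measurable Gaussian process $u$ on $D$. Its covariance operator $\mathcal C$ is nonzero and trace-class, and its kernel $k$ satisfies:

- (i) $\sup_{x\in D}k(x,x)\le H\,\mathrm{Tr}(\mathcal C)$.
- (ii) For some $L$-geometry $\rho$,
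$$
\sup_{x\in D}\int_{\{y\in D:\ \rho(x,y)>m\,r(\mathcal C)^{-1/d}\}}|k(x,y)|\,dy\le\nu_m\|\mathcal C\|\qquad\text{for all }m\in\mathbb N.
$$

We denote by $\mathcal F(r,H,L,\nu)$ the class of such operators with $r(\mathcal C)\le r$.

**Remark 2.4.** Assumption 2.1 of [1] is the case in which $\rho$ is Euclidean and $H$ is a constant, up to a constant factor in $\nu$. If a process satisfies it, and $\Phi$ in Example 2.2 preserves volume and maps $D$ onto itself, then the process composed with $\Phi$ satisfies Assumption 2.3 with the same $H$ and $\nu$.

The estimator multiplies the sample covariance kernel by a mask chosen from the data. Put $n=\lfloor N/2\rfloor$ and $\widehat{\mathcal C}=\frac1n\sum_{a\le n}u_a\otimes u_a$.

**Masks.** An *$(i,l)$-animal* is a connected union of at most $2^l$ dyadic cubes of side $2^{-i}$ that meets $D$. A *type* is a tuple $\gamma=(i,j,l,J)$ of integers with $i,j,l\ge0$ and $J\ge1$. Its size is $|\gamma|=i+j+l+J$.

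Let $\mathcal A_\gamma$ consist of the measurable sets $E\subset D$ with $|E|\le2^{-j}$ that lie in some $(i,l)$-animal. For functions $f$ and operators $X$, define

$$
\|f\|_\gamma=\sup_{E\in\mathcal A_\gamma}\|P_Ef\|,\qquad
\|X\|_\gamma=\sup_{E,E'\in\mathcal A_\gamma}\|P_EXP_{E'}\|,\qquad
w_\gamma=\mathbb E\|u\|_\gamma .
$$

A *mask of type $\gamma$* is a set $S=\bigcup_{a\sim a'}E_a\times E_{a'}$ with two properties.

- The sets $E_a\in\mathcal A_\gamma$ are finite unions of dyadic cubes and form a finite partition of $D$, up to null sets.
- The relation $\sim$ is symmetric and relates each index to at most $J$ indices.

There are countably many such pairs $(S,\gamma)$, and we fix an enumeration of them.

**Selection.** Let $K\ge1$ be the absolute constant in (A.1) below. Put $c_0=1/(32K^2)$ and $\Gamma=\{\gamma:|\gamma|\le c_0n\}$. If $\Gamma$ is empty, set $\mathcal C^\star=0$. Otherwise let $\hat w_\gamma=\frac1n\sum_{a\le n}\|u_a\|_\gamma$, $\hat\lambda_\gamma=\|\widehat{\mathcal C}\|_\gamma$, and

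$$
\widehat V_\gamma=\hat w_\gamma\sqrt{\frac{\hat\lambda_\gamma}n}+\frac{\hat w_\gamma^2}n+\hat\lambda_\gamma\sqrt{\frac{|\gamma|}n},\qquad
\mathrm{pen}_\gamma=56K^3J^2\,\widehat V_\gamma .
$$

With all pairs restricted to types in $\Gamma$, define

$$
\mathrm{crit}(S,\gamma)=\sup_{(S',\gamma')}\Big(\|T_{S'\setminus S}\widehat{\mathcal C}\|-2\,\mathrm{pen}_{\gamma'}\Big)_++2\,\mathrm{pen}_\gamma .
$$

The infimum of this criterion is almost surely positive, because $\Gamma$ is finite. Let $(\widehat S,\hat\gamma)$ be the first pair whose criterion is at most twice the infimum, and put $\widetilde{\mathcal C}=T_{\widehat S}\widehat{\mathcal C}$.

**Validation.** Let $\hat f$ be the first member of a fixed dense sequence in the unit sphere of $L^2(D)$ with $|\langle\widetilde{\mathcal C}\hat f,\hat f\rangle|\ge\|\widetilde{\mathcal C}\|/2$. The estimator is

$$
\mathcal C^\star=\widetilde{\mathcal C}\,\mathbf 1\{\|\widetilde{\mathcal C}\|\le8\hat s\},\qquad \hat s=\frac1n\sum_{a=n+1}^{2n}\langle u_a,\hat f\rangle^2 .
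$$

It does not depend on $r,H,L,\nu,\rho$ or $A$.

**Definition 2.5.** For $s>0$, let $\psi(s)=s\log\big(e+(L^d\wedge r)/s\big)$. The rate is

$$
\mathcal R=\min\left\{1,\ \sqrt{\frac rN},\ \inf_{m\in\mathbb N}\Big[\nu_m+\sqrt{\frac{\psi(Hm^d)+\log r}N}\,\Big]\right\}.
$$

Note that $\psi$ is increasing, $\psi(s)/s$ is decreasing, and $\psi(s)\ge s$.

**Theorem 2.6.** *For all $d,N\in\mathbb N$, all $r,H,L\ge1$ and all $\nu$,*

$$
\sup_{\mathcal C\in\mathcal F(r,H,L,\nu)}\frac{\mathbb E\|\mathcal C^\star-\mathcal C\|}{\|\mathcal C\|}\lesssim\mathcal R .
$$

The theorem rests on an oracle inequality that needs no structural assumption. For a mask $S$, write

$$
\beta(S)=\operatorname*{ess\,sup}_{x\in D}\int_D\mathbf 1\{(x,y)\notin S\}\,|k(x,y)|\,dy .
$$

**Proposition 2.7.** *For every centered Gaussian process with nonzero trace-class covariance,*

$$
\frac{\mathbb E\|\mathcal C^\star-\mathcal C\|}{\|\mathcal C\|}\lesssim1\wedge\inf_{(S,\gamma)}\left[\frac{\beta(S)}{\|\mathcal C\|}+J^2\sqrt{\frac{w_\gamma^2/\|\mathcal C\|+|\gamma|}N}\,\right].
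$$

*The infimum is over masks of all types, and the implied constant is absolute.*

Both results are proved in Appendix A.1. The function $\psi$ arises as follows. A $\rho$-ball of radius $mr^{-1/d}$ carries at most about $s=Hm^d$ degrees of freedom. It fits tightly in an animal of $O(L^d)$ cubes, and the possible shapes of that animal have entropy $O(L^d)$. This is harmless when $L^d\le s$. When $L^d>s$, we enclose the ball in a coarser animal of $O(s)$ cubes, whose volume is larger by a power of $L^d/s$. Maximizing over all subsets of the correct volume then costs only the logarithm of this ratio.

### 2.2 Lower bound

Put $c_1=1/(2048\sqrt d)$ and $H_0=c_1^{-d}$.

**Theorem 2.8.** *Let $d\ge2$, $r\ge2$ and $H\ge H_0$. For all $N$, $L$ and $\nu$,*

$$
\mathcal M:=\inf_{\overline{\mathcal C}}\ \sup_{\mathcal C\in\mathcal F(r,H,L,\nu)}\frac{\mathbb E\|\overline{\mathcal C}-\mathcal C\|}{\|\mathcal C\|}\gtrsim\mathcal R,
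$$

*where the infimum is over all estimators. This remains true if $\rho$ is restricted to the metrics $\|\Phi(x)-\Phi(y)\|$, with $\Phi$ a smooth, volume-preserving, $L$-bi-Lipschitz diffeomorphism equal to the identity outside $D$.*

Two requirements make the construction delicate. The competing operators must share a baseline that is banded in every competing geometry. Also, to locate the threshold in (1.1), a deformation that gathers $q^d$ cubes must have distortion only linear in $q$. The following proposition, proved in Appendix A.2, meets both.

**Proposition 2.9 (Sorting by incompressible maps).** *For $d\ge2$ there is $K_d\ge1$ such that the following holds for all integers $q\ge1$ and $b\ge2$. Let $\mathcal G=\{0,\dots,q-1\}^d$. There are disjoint open cubes $I_{g,a}\subset[-1,8bq-1]^d$ of side $2$, indexed by $(g,a)\in\mathcal G\times[b]$, and for each $\theta\in[b]^{\mathcal G}$ a smooth volume-preserving diffeomorphism $\Phi_\theta$ of $\mathbb R^d$, such that:*

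- *(a) $\Phi_\theta$ is the identity outside $[-16bq,16bq]^d$;*
- *(b) $\Phi_\theta$ and $\Phi_\theta^{-1}$ are $qb^{K_d}$-Lipschitz;*
- *(c) $\Phi_\theta$ acts as a translation on each $I_{g,a}$;*
- *(d) $\Phi_\theta(I_{g,\theta_g})\subset[-1,8q-1]^d$ for every $g\in\mathcal G$.*

As in [1, Proposition 2.9], our test operators have piecewise constant kernels. Under the hypotheses of Theorem 2.8, set

$$
p=\lfloor r\rfloor,\qquad v=\frac2{pH},\qquad h=\frac{v^{1/d}}2\le(rH)^{-1/d},\qquad \nu_0=\infty .
$$

Fix disjoint sets $I_1,\dots,I_p\subset D$ of volume $v$, called cells. For nonempty $F\subset[p]$ and $\tau\in[0,1]$, let $\mathcal C_{F,\tau}$ have kernel

$$
\sum_{a,a'}\Sigma_{aa'}\mathbf 1_{I_a}(x)\mathbf 1_{I_{a'}}(y),\qquad \Sigma=\mathrm{Id}_p+\frac{\tau}{\#F}\mathbf 1_F\mathbf 1_F^\top .
$$

The cube $[1/2,1]^d$ holds at least $4^{-d}/v\ge p$ disjoint translates of any open box of volume $v$ with sides at most $1/2$. We call these translates *spare cells*.

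**Lemma 2.10.** *Let $m\in\mathbb N$. Call $F$ admissible if, in some $L$-geometry, every cell has diameter at most $hH^{1/d}$ and $\bigcup_{a\in F}I_a$ has diameter at most $mhH^{1/d}$.*

- *(a) If $F$ is admissible and $\tau\le1\wedge\nu_{m-1}$, then $\mathcal C_{F,\tau}\in\mathcal F(r,H,L,\nu)$ and $v\le\|\mathcal C_{F,\tau}\|\le2v$.*
- *(b) Suppose there are $M\ge2$ admissible sets of equal cardinality, any two of which share at most half of their elements. Then $\mathcal M\gtrsim\min\{1,\nu_{m-1},\sqrt{\log M/N}\}$.*

The lemma is proved in Appendix A.2.

*Proof of Theorem 2.8.* **Step 1: The logarithmic term.** Take $p$ spare cubes of side $2h$ and the Euclidean metric. Since $2\sqrt d\le H^{1/d}$, all singletons are admissible with $m=1$. Lemma 2.10(b) gives

$$
\mathcal M\gtrsim1\wedge\sqrt{\log(er)/N}. \tag{2.1}
$$

**Step 2: The geometric term.** Fix $m\in\mathbb N$ and let $s=Hm^d\wedge r$. We claim that

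$$
\mathcal M\gtrsim\min\big\{1,\ \nu_{m-1},\ \sqrt{\psi(s)/N}\big\}. \tag{2.2}
$$

Put

$$
q=\lfloor c_1s^{1/d}\rfloor,\qquad \omega=\Big(\frac{L^d\wedge r}s\Big)^{1/d},\qquad b=\max\{16,\lfloor\omega^{1/K_d}\rfloor\}.
$$

If $q=0$, then $\psi(s)\lesssim\log(er)$ and (2.1) suffices. Otherwise

$$
q^d\log b\gtrsim\psi(s),\qquad qb\le16c_1s^{1/d}(1\vee\omega)\le16c_1r^{1/d}.
$$

Rescale the configuration of Proposition 2.9 by $h$. Its supporting cube then has side $32bqh\le512c_1\le1/4$, so we may translate it into $(0,1/2)^d$. Conjugating $\Phi_\theta$ by this similarity does not change its Lipschitz constants. The configuration has $bq^d\le(16c_1)^dr\le p$ cubes, and we complete it to $p$ cells with spare cubes.

Each set $F_\theta=\{(g,\theta_g):g\in\mathcal G\}$ is admissible. If $b>16$, use the metric $\|\Phi_\theta(x)-\Phi_\theta(y)\|$, which is allowed because $qb^{K_d}\le s^{1/d}\omega\le L$. If $b=16$, use the Euclidean metric. In both cases every cell has diameter $2\sqrt d\,h$, and the union of the cells in $F_\theta$ has diameter at most $128\sqrt d\,qh\le mhH^{1/d}$.

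A Hamming ball of radius $q^d/2$ in $[b]^{\mathcal G}$ has at most $2^{q^d}b^{q^d/2}$ points. A maximal set with pairwise distances greater than $q^d/2$ therefore has size

$$
M\ge(b/4)^{q^d/2}\ge b^{q^d/4}\ge2 .
$$

Thus $\log M\gtrsim\psi(s)$, and Lemma 2.10(b) proves (2.2).

**Step 3: Choice of $m$.** Let $\phi_m=\sqrt{\psi(Hm^d)/N}$. This sequence tends to infinity, and $\phi_m\le2^{d/2}\phi_{m-1}$ for $m\ge2$. Take the least $m\ge1$ with $\nu_m\le\phi_m$. Then $\nu_{m-1}\gtrsim\phi_m$, so (2.2) gives $\mathcal M\gtrsim\min\{1,\sqrt{r/N},\phi_m\}$. On the other hand,

$$
\mathcal R\le2\min\{1,\sqrt{r/N},\phi_m\}+\min\{1,\sqrt{\log r/N}\}.
$$

Together with (2.1), this proves the theorem. All the metrics used belong to the restricted family in the statement. ∎

**Remark 2.11.** If $\Phi$ in Theorem 2.8 were known, composing the data with $\Phi^{-1}$ would reduce the problem to the Euclidean one. The dependence of $\mathcal R$ on $L$ is therefore the price of learning the geometry. The theorem also shows that a condition such as (i) is needed: for $H\ge r\vee H_0$, the minimax rate is the unstructured rate $1\wedge\sqrt{r/N}$.

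### 2.3 Distortion, kernel decay, and tapering

In the next corollary the constants may also depend on $H$ and $\alpha$.

**Corollary 2.12.**

- *(a) Let $\nu_1=1$, and let $m_*,\varepsilon_*$ be as in Section 1.1.1. If Assumption 2.3 holds with $L\le m_*$, then*
$$
\frac{\mathbb E\|\mathcal C^\star-\mathcal C\|}{\|\mathcal C\|}\lesssim\varepsilon_*+\sqrt{\frac{\log r(\mathcal C)}N}.
$$
- *(b) Let $\nu_m=m^{-\alpha}$ with $\alpha>0$, let $r\ge2$, and put $\Lambda=\log\big(e+(L\wedge r^{1/d})N^{-1/(2\alpha+d)}\big)$. Then*
$$
\mathcal R\asymp\min\left\{1,\ \sqrt{\frac rN},\ \Big(\frac\Lambda N\Big)^{\frac\alpha{2\alpha+d}}+\sqrt{\frac{\log r}N}\right\}.
$$

*Proof.* (a) Apply Theorem 2.6 with $r=r(\mathcal C)$ and take $m=m_*$. We have $\psi(Hm_*^d)\lesssim m_*^d$. Moreover $\nu_{m_*}\le\sqrt{m_*^d/N}\le2^{d/2}\varepsilon_*$ by [1, Lemma A.3].

(b) If $\Lambda>N$, then $\log r\gtrsim N$ and both sides are of order one. Otherwise take $m=\lceil(N/\Lambda)^{1/(2\alpha+d)}\rceil$. Up to constants, the logarithm in $\psi(Hm^d)$ lies between $\Lambda$ and $\Lambda+\log\Lambda$. Hence $\nu_m$ and $\sqrt{\psi(Hm^d)/N}$ are both of order $(\Lambda/N)^{\alpha/(2\alpha+d)}$. The first decreases in $m$ and the second increases, so the infimum of their sum has this order too. ∎

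Part (b) yields (1.1). We now compare with the tapering estimator $\widehat{\mathcal C}_\kappa$ of [1]. Its kernel equals the sample covariance kernel where $\|x-y\|_\infty\le\kappa$ and vanishes where $\|x-y\|_\infty\ge2\kappa$.

**Proposition 2.13.** *Let $d\ge2$, $H\ge H_0$, $m\in\mathbb N$ and $HL^dm^d\le r$. Some $\mathcal C\in\mathcal F(r,H,L,\nu)$ satisfies*

$$
\inf_{\kappa>0}\frac{\mathbb E\|\widehat{\mathcal C}_\kappa-\mathcal C\|}{\|\mathcal C\|}\gtrsim\min\Big\{1,\ \nu_m,\ \sqrt{HL^dm^d/N}\Big\}.
$$

*Proof.* Let $q=\lfloor c_1H^{1/d}m\rfloor\ge1$ and $\kappa_0=2hLq$. Then $Lq\le c_1r^{1/d}$ and $\kappa_0\le2c_1$. Use the geometry of $\Phi=\mathrm{diag}(1/L,L,1,\dots,1)$. The preimages under $\Phi$ of the open cubes of the grid $2h\mathbb Z^d$ are boxes of volume $v$ with sides at most $\kappa_0$. At most $(2Lq)^d\le p-1$ of them meet $Q=(0,\kappa_0)^d$.

Take these boxes as cells, with $I_1\subset Q$ the one at the origin. Add $I_2=I_1+3\kappa_0e_1$, and complete the list with spare translates of $I_1$. The set $\Phi(I_1\cup I_2)$ has diameter at most $8\sqrt d\,hq\le mhH^{1/d}$. By Lemma 2.10(a), the operator $\mathcal C=\mathcal C_{\{1,2\},\tau}$ with $\tau=1\wedge\nu_m$ is in the class, and $\|\mathcal C\|\le2v$.

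If $\kappa\le\kappa_0$, the estimated kernel vanishes on $I_1\times I_2$. The error is then at least $\|P_{I_1}\mathcal CP_{I_2}\|=\tau v/2$.

If $\kappa>\kappa_0$, then $P_Q\widehat{\mathcal C}_\kappa P_Q$ is the sample covariance of $P_Qu$. The covariance $\mathcal C_Q$ of this process has norm at least $v$ and trace at least $\kappa_0^d=(Lq)^dv$. By [15, Theorem 4], the expected error of its sample covariance is $\gtrsim\sqrt{\|\mathcal C_Q\|\mathrm{Tr}(\mathcal C_Q)/N}\ge v\sqrt{(Lq)^d/N}$. ∎

**Example 2.14.** Let $\nu_m=m^{-\alpha}$, $H=H_0$, $r=H_0N$ and $L^d\le N$. Choosing $m=\lfloor(N/L^d)^{1/(2\alpha+d)}\rfloor$ shows that the worst-case error of the best taper is at least of order $(L^d/N)^{\alpha/(2\alpha+d)}$. For $d=2$ and $\alpha=1$ the orders are:

| Distortion | Best taper, lower bound | Minimax rate, attained by $\mathcal C^\star$ |
|---|---|---|
| $L=1$ | $N^{-1/4}$ | $N^{-1/4}$ |
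| $L=N^{1/4}$ | $N^{-1/8}$ | $N^{-1/4}$ |
| $L=N^{1/2}$ | $1$ | $(\log N/N)^{1/4}$ |

## 3 Conclusions

The Euclidean rate for banded covariance operators can be attained without knowing the decay, the lengthscale or the metric, up to a sharp level of distortion. Theorems 2.6 and 2.8 give the rate on both sides of that level. Three limitations remain.

1. The estimator searches over a countable family of masks, and we make no claim of computational efficiency.
2. The lower bound assumes $d\ge2$ and $H\ge H_0(d)$. In dimension one, connected balls are intervals and the sorting construction is unavailable.
3. The analysis is for Gaussian data, and we have not optimized the dependence of the constants on $d$.

## Appendix A Proofs of results in Section 2

### A.1 Unknown geometry: Upper bound

We use two published facts. Let $\xi$ be a centered Gaussian vector in a separable Banach space $\mathbb B$, with covariance $\Sigma:\mathbb B^*\to\mathbb B$. Put $\lambda=\|\Sigma\|_{\mathbb B^*\to\mathbb B}$ and $w=\mathbb E\|\xi\|_{\mathbb B}$.

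First, by [15, Corollary 2], there is an absolute constant $K\ge1$ with the following property. For $1\le t\le n$, the sample covariance of $n$ independent copies satisfies, with probability at least $1-e^{-t}$,

$$
\|\widehat\Sigma-\Sigma\|_{\mathbb B^*\to\mathbb B}\le K\Big(w\sqrt{\frac\lambda n}+\frac{w^2}n+\lambda\sqrt{\frac tn}\Big). \tag{A.1}
$$

Second, let $Z$ be an almost surely finite supremum of continuous linear functionals of $\xi$, each of variance at most $\lambda'$. Gaussian concentration [6, Chapter 5] gives

$$
\mathbb Ee^{y(Z-\mathbb EZ)}\le e^{y^2\lambda'/2}\qquad(y\in\mathbb R). \tag{A.2}
$$

**Lemma A.1.** *If $S$ and $S'$ are masks of types $\gamma$ and $\gamma'$, and $X$ is Hilbert–Schmidt, then*

$$
\|T_SX\|\le J\|X\|_\gamma,\qquad \|T_{S\cap S'}X\|\le J^2\|X\|_\gamma+J'^2\|X\|_{\gamma'} .
$$

*Proof.* By the Cauchy–Schwarz inequality,

$$
|\langle (T_SX)f,g\rangle|\le\|X\|_\gamma\sum_{a\sim a'}\|P_{E_a}g\|\,\|P_{E_{a'}}f\|\le J\|X\|_\gamma\|f\|\|g\|.
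$$

This is the first bound, and it implies $\|T_SX\|\le J\|X\|$. Since $T_{S\cap S'}=T_ST_{S'}=T_{S'}T_S$, we get $\|T_{S\cap S'}X\|\le JJ'\min\{\|X\|_\gamma,\|X\|_{\gamma'}\}$. Finally, $JJ'\le J^2+J'^2$. ∎

Put $\lambda_\gamma=\|\mathcal C\|_\gamma\le\|\mathcal C\|$, and define $V_\gamma$ like $\widehat V_\gamma$, with $w_\gamma,\lambda_\gamma$ in place of $\hat w_\gamma,\hat\lambda_\gamma$. The implied constants in the next two proofs are absolute.

**Lemma A.2.** *Let $1\le t\le c_0n$ and $\zeta=K\|\mathcal C\|t^{5/2}/\sqrt n$. Outside an event of probability $\lesssim e^{-t}$, every $\gamma\in\Gamma$ satisfies*

$$
J^2\|\widehat{\mathcal C}-\mathcal C\|_\gamma\le\mathrm{pen}_\gamma+\zeta,\qquad \mathrm{pen}_\gamma\lesssim J^2V_\gamma .
$$

*Proof.* Since $D$ is a finite union of members of $\mathcal A_\gamma$, the norm $\|\cdot\|_\gamma$ is equivalent to the $L^2$ norm. Hence $\mathbb B=(L^2(D),\|\cdot\|_\gamma)$ is a separable Banach space.

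Let $\mathcal S$ be the set of functions of $L^2$ norm at most one that are supported in a member of $\mathcal A_\gamma$. Then $\|f\|_\gamma=\sup_{g\in\mathcal S}\langle f,g\rangle$, so the unit ball of $\mathbb B^*$ is the closed convex hull of $\mathcal S$. Consequently $\|X\|_{\mathbb B^*\to\mathbb B}=\|X\|_\gamma$, and

$$
\lambda_\gamma=\sup_{g\in\mathcal S}\mathbb E\langle u,g\rangle^2\le\frac\pi2w_\gamma^2 .
$$

By (A.2), $|\hat w_\gamma-w_\gamma|\le w_\gamma/2$ with probability at least $1-2e^{-n/(4\pi)}$. Apply also (A.1) at level $t+|\gamma|\le2c_0n$. Both bounds hold for all $\gamma\in\Gamma$ outside an event of probability at most

$$
e^{-t}\sum_\gamma e^{-|\gamma|}+2n^4e^{-n/(4\pi)}\lesssim e^{-t},
$$

where we used $t\le n/32$.

On the good event, drop the subscript $\gamma$ and write $\delta=\|\widehat{\mathcal C}-\mathcal C\|_\gamma$. We have $K\sqrt{2c_0}=1/4$ and $Kw\sqrt{\lambda/n}\le\lambda/4+K^2w^2/n$. Therefore

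$$
|\hat\lambda-\lambda|\le\delta\le\frac\lambda2+\frac{2K^2w^2}n .
$$

It follows that $\lambda\le2\hat\lambda+16K^2\hat w^2/n$ and $\hat\lambda\le2\lambda+2K^2w^2/n$. Substituting these bounds and using $|\gamma|\le n$ gives $V\le28K^2\widehat V$ and $\widehat V\lesssim V$. The latter is the second claim.

For the first claim, (A.1) gives $\delta\le KV+K\lambda\sqrt{t/n}$. If $t\le|\gamma|$, then $J^2\delta\le2KJ^2V\le\mathrm{pen}_\gamma$. If $t>|\gamma|$, then $J\le t$, and so $J^2\delta\le\mathrm{pen}_\gamma+\zeta$. ∎

*Proof of Proposition 2.7.* **Validation.** If $\Gamma$ is empty, the relative risk is one. Otherwise condition on $u_1,\dots,u_n$ and write $\mathrm{err}=\|\widetilde{\mathcal C}-\mathcal C\|$. Since $\|\mathcal C^\star\|\le8\hat s$, the conditional risk is always at most $9\|\mathcal C\|$.

Suppose that $\mathrm{err}\le\|\mathcal C\|/5$. Then $\|\widetilde{\mathcal C}\|\ge4\,\mathrm{err}$, and

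$$
\langle\mathcal C\hat f,\hat f\rangle\ge\tfrac12\|\widetilde{\mathcal C}\|-\mathrm{err}\ge\tfrac14\|\widetilde{\mathcal C}\|>0 .
$$

So $\widetilde{\mathcal C}$ is discarded only if $\hat s$ is below half of its conditional mean. By Chebyshev's inequality, this has probability at most $8/n$. Combining the two cases,

$$
\mathbb E\|\mathcal C^\star-\mathcal C\|\le45\,\mathbb E\big[\mathrm{err}\wedge\|\mathcal C\|\big]+8\|\mathcal C\|/n . \tag{A.3}
$$

**Selection.** Fix $(S,\gamma)$, and let $R\ge N^{-1/2}$ be the bracket in the proposition. The relative risk is at most $9$, so we may assume $R^2<c_0/3$. Then $n\ge N/3$, $\gamma\in\Gamma$ and $w_\gamma^2\le n\|\mathcal C\|$. In particular, $J^2V_\gamma\lesssim R\|\mathcal C\|$.

Work on the event of Lemma A.2, and put $\Delta=\widehat{\mathcal C}-\mathcal C$. For any pair $(S',\gamma')$ with $\gamma'\in\Gamma$, the set $S'\setminus S$ is symmetric. Schur's test therefore gives $\|T_{S'\setminus S}\mathcal C\|\le\beta(S)$. By Lemmas A.1 and A.2,

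$$
\|T_{S'\setminus S}\widehat{\mathcal C}\|\le\beta(S)+\|T_{S'}\Delta\|+\|T_{S\cap S'}\Delta\|\le\beta(S)+2\,\mathrm{pen}_{\gamma'}+\mathrm{pen}_\gamma+3\zeta .
$$

Hence $\mathrm{crit}(S,\gamma)\le\beta(S)+3\,\mathrm{pen}_\gamma+3\zeta$. The definition of the criterion gives

$$
\begin{aligned}
\|T_{\widehat S}\widehat{\mathcal C}-T_S\widehat{\mathcal C}\|
&\le\|T_{\widehat S\setminus S}\widehat{\mathcal C}\|+\|T_{S\setminus\widehat S}\widehat{\mathcal C}\|\\
&\le\mathrm{crit}(S,\gamma)+\mathrm{crit}(\widehat S,\hat\gamma)\le3\,\mathrm{crit}(S,\gamma).
\end{aligned}
$$

Also $\|T_S\widehat{\mathcal C}-\mathcal C\|\le\beta(S)+\mathrm{pen}_\gamma+\zeta$. Thus, for an absolute constant $K'$,

$$
\mathrm{err}\le4\beta(S)+10\,\mathrm{pen}_\gamma+10\zeta\le K't^{5/2}R\|\mathcal C\|.
$$

For $t>c_0n$ we have $t^{5/2}R\gtrsim1$. After enlarging $K'$, it follows that

$$
\mathbb P\big(\mathrm{err}\wedge\|\mathcal C\|>K't^{5/2}R\|\mathcal C\|\big)\lesssim e^{-t}\qquad\text{for all }t\ge1 .
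$$

Integrating this tail bound and applying (A.3) finishes the proof. ∎

The next two lemmas control the widths of the types that we need.

**Lemma A.3.** *Under Assumption 2.3(i), with $\sigma^2=H\,\mathrm{Tr}(\mathcal C)$,*

$$
w_\gamma^2\lesssim\sigma^22^{-j}\log\big(e+2^j\min\{2^{l-di},H^{-1}\}\big)+\|\mathcal C\|(2^l+i).
$$

*Proof.* Write $a=2^{-j}$, $a'=\min\{2^{l-di},H^{-1}\}$ and $z=2\sigma^2\log(e+a'/a)$. For an $(i,l)$-animal $U$, let

$$
Z_U=\sup\{\|P_Eu\|:E\subset U\cap D,\ |E|\le a\}.
$$

Then $Z_U^2\le az+\int_{U\cap D}(u(x)^2-z)_+\,dx$. Integrating the Gaussian tail gives $\mathbb E(u(x)^2-z)_+\le4k(x,x)e^{-z/(2\sigma^2)}$. Since $\int_{U\cap D}k(x,x)\,dx\le\sigma^2a'$, we obtain

$$
\mathbb EZ_U^2\le az+4\sigma^2a\le3az .
$$

Every animal contains one of the $(2^i+2)^d$ cubes that meet $D$. Following a spanning tree from that cube, the animal can be traced by a walk of $2^{l+1}$ steps, each to the same cube or to a touching one. Each step has $3^d$ options, so the number $M$ of animals satisfies $\log M\lesssim2^l+i$.

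Each $Z_U$ satisfies (A.2) with $\lambda'=\|\mathcal C\|$. The maximal inequality for sub-Gaussian variables now gives

$$
w_\gamma=\mathbb E\max_UZ_U\le\sqrt{3az}+\sqrt{2\|\mathcal C\|\log M}.\qquad ∎
$$

**Lemma A.4.** *Let $\rho$ be an $L$-geometry on $\Omega$, let $0<\kappa\le1$, and let $B=B_\rho(z,2\kappa)$. Let $t\in(\kappa/(2L),1]$ be a power of two. The dyadic cubes of side $t$ in $\Omega$ that meet $B$ have a connected union containing $B$, and their number is $\lesssim1+L^{d-1}\kappa/t$.*

*Proof.* The cubes cover $B$, and their union is connected because $B$ is.

Let $t_0\le t$ be the power of two in $(\kappa/(2L),\kappa/L]$. Call a dyadic cube *small* if it has side $t_0$, lies in $\Omega$ and meets $B$. By Definition 2.1(a), all small cubes lie in $B_\rho(z,(2+\sqrt d)\kappa)$. By the volume bound, their number is $n_0\lesssim L^d$.

If $B$ has $\ell^\infty$-diameter at most $2t$, it meets at most $4^d$ cubes of side $t$. Otherwise, let $Q$ be a cube of side $t$ that meets $B$ at a point $x$, and let $3Q$ be its concentric triple. Some point of $B$ is at $\ell^\infty$-distance greater than $t$ from $x$. Since $B$ is connected, the function $y\mapsto\|y-x\|_\infty$ takes every value in $[0,t]$ on $B\cap3Q$. On one small cube it ranges over an interval of length at most $t_0$. Hence at least $t/t_0$ small cubes meet $3Q$.

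A given small cube meets $3Q$ for at most $5^d$ choices of $Q$. The number of cubes $Q$ is therefore at most $5^dn_0t_0/t\lesssim L^{d-1}\kappa/t$. ∎

*Proof of Theorem 2.6.* The rate $\mathcal R$ is nondecreasing in $r$, so we may take $r=r(\mathcal C)$. The mask $D\times D$ has type $(0,0,0,1)$ and zero bias, and its type satisfies $w_\gamma^2\le\mathrm{Tr}(\mathcal C)$. Proposition 2.7 thus bounds the relative risk by a constant times $1\wedge\sqrt{r/N}$.

Since $\psi(s)\ge s$, it remains to treat those $m$ with $s:=Hm^d\le r$. Put $\kappa=mr^{-1/d}\le1$.

**The mask.** Let $\{z_a\}$ be a maximal subset of $D$ with pairwise $\rho$-distances greater than $\kappa$. It is finite by Definition 2.1(a). Cut $D$ into dyadic cubes of $\rho$-diameter at most $\kappa$, and assign each cube to a point $z_a$ within $\rho$-distance $\kappa$ of its center. This gives a partition into sets $E_a\subset B_\rho(z_a,2\kappa)$.

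Declare $a\sim a'$ when $\rho(z_a,z_{a'})\le5\kappa$. A ball of radius $8\kappa$ is covered by $A^4$ balls of radius $\kappa/2$, each containing at most one $z_a$. So we may take $J=A^4$. The resulting set $S$ contains every pair with $\rho(x,y)\le\kappa$, and hence $\beta(S)\le\nu_m\|\mathcal C\|$.

**The type.** Let $j\ge0$ be the largest integer with $2^{-j}\ge1\wedge A(2\kappa)^d$. Then

$$
|E_a|\le2^{-j}\asymp\kappa^d,\qquad \sigma^22^{-j}\asymp s\|\mathcal C\|,\qquad j\lesssim\log(er).
$$

Let $b=1\vee(L^d/s)$, and let $t$ be the power of two in $(b\kappa/(2L),b\kappa/L]$. Write $y=2^j\min\{2^{l-di},H^{-1}\}$ for the quantity inside the logarithm of Lemma A.3. We choose $i$ and $l$ in three cases.

1. If $L^d\ge r$, take $i=l=0$, so that $D$ itself is an animal. Then $y\le2^j/H\lesssim r/s$.
2. If $L^d<r$ and $t>1$, again take $i=l=0$. Now $b\kappa>1$, so $y\le2^j\lesssim\kappa^{-d}\le b^d$.
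3. If $L^d<r$ and $t\le1$, take $2^{-i}=t$. By Lemma A.4, each $E_a$ lies in an $(i,l)$-animal, with $2^l\asymp L^d/b=L^d\wedge s$. Then $2^i\le2L/\kappa\le2r^{2/d}$ and
$$
y\lesssim\kappa^{-d}\,\frac{L^d}b\Big(\frac{b\kappa}L\Big)^d=b^{d-1}.
$$

In each case $S$ is a mask of type $\gamma=(i,j,l,J)$, with $s\log(e+y)\lesssim\psi(s)$, $2^l\lesssim s$ and $i\lesssim\log(er)$. Lemma A.3 yields

$$
w_\gamma^2/\|\mathcal C\|+|\gamma|\lesssim\psi(s)+\log r .
$$

By Proposition 2.7, the relative risk is $\lesssim\nu_m+\sqrt{(\psi(Hm^d)+\log r)/N}$. Taking the infimum over $m$ completes the proof. ∎

### A.2 Unknown geometry: Lower bound

*Proof of Proposition 2.9.* For $\eta\in C_c^\infty(\mathbb R^d)$, the field $(-\partial_2\eta,\partial_1\eta,0,\dots,0)$ is divergence free. Its flow consists of smooth volume-preserving diffeomorphisms that fix every point outside the support of $\eta$. We use two such flows.

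**The lift.** Take $\eta$ supported in $(-2,2)\times(-2,6)\times(-2,2)^{d-2}$ and equal to $x_1$ near $[-1,1]\times[-1,5]\times[-1,1]^{d-2}$. Its time-$4$ map $\Psi$ translates $[-1,1]^d$ by $4e_2$. The Lipschitz constants of $\Psi^{\pm1}$ depend only on $d$.

**The squeeze.** Take $\eta$ supported in $(-2,2)^d$ and equal to $x_1x_2$ near $[-1,1]^d$. Let $G$ be its time-$(\log b)$ map. By Grönwall's inequality, $G^{\pm1}$ are $b^{K_0}$-Lipschitz for some $K_0=K_0(d)$.

For $W\ge1$, let $M_W=\mathrm{diag}(W,1,\dots,1)$ and $G_W=M_WGM_W^{-1}$. The maps $G_W^{\pm1}$ preserve volume, are $Wb^{K_0}$-Lipschitz, and are supported in $(-2W,2W)\times(-2,2)^{d-1}$. The field generating $G$ equals $(-x_1,x_2,0,\dots,0)$ on $[-1,1]^d$, so

$$
G_W(x)=(x_1/b,\ bx_2,\ x_3,\dots,x_d)\quad\text{on }[-W,W]\times[-\tfrac1b,\tfrac1b]\times[-1,1]^{d-2}. \tag{A.4}
$$

In particular, $G_b^{-1}(x)=(bx_1,x_2/b,x_3,\dots,x_d)$ on $[-1,1]^d$.

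**One row.** Center $I_{g,a}$ at $(8bg_1+4a,8g_2,\dots,8g_d)$. These cubes are disjoint and lie in $[-1,8bq-1]^d$. Consider the row $g_2=\dots=g_d=0$. Its selected cubes $I_{g,\theta_g}$ have centers $\xi_ge_1$, where $\xi_g=8bg_1+4\theta_g$. Consecutive values of $\xi_g$ differ by more than $4b$. Apply the following maps in order.

1. Apply a copy of $\Psi$ centered at each $\xi_ge_1$. The supports are disjoint and miss every unselected cube. Each selected cube is translated by $4e_2$.
2. Apply a copy of $G_b^{-1}$ centered at each $\xi_ge_1+4e_2$. The supports are disjoint and lie in $\{2<x_2<6\}$. Each selected cube is stretched by $b$ along $e_1$ and compressed by $b$ along $e_2$.
3. Apply one copy of $G_{8bq}$ centered at $4e_2$. Its support also lies in $\{2<x_2<6\}$, and all the stretched cubes lie in the region where (A.4) applies.

The unselected cubes never move. On a selected cube, the composition is

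$$
\xi_ge_1+y\ \longmapsto\ (\xi_g/b)e_1+4e_2+y,\qquad y\in(-1,1)^d,
$$

and $0<\xi_g/b\le8q-4$.

**All rows.** The three maps are supported in $(-16bq,16bq)\times(-2,6)\times(-2,2)^{d-2}$. The translates of this box by $(0,8g_2,\dots,8g_d)$ are disjoint, and each contains its own row. We may therefore treat all rows simultaneously. This defines $\Phi_\theta$ and proves (a), (c) and (d).

Within each stage the supports are disjoint, so the derivative of the stage, and that of its inverse, obey the bound for a single copy. Hence

$$
\mathrm{Lip}(\Phi_\theta^{\pm1})\lesssim b^{K_0+1}\cdot8qb^{K_0+1},
$$

with a constant depending only on $d$. Since $b\ge2$, part (b) holds for a sufficiently large $K_d$. ∎

*Proof of Lemma 2.10.* (a) The operator $\mathcal C=\mathcal C_{F,\tau}$ acts as $v\Sigma$ in the orthonormal system $\{v^{-1/2}\mathbf 1_{I_a}\}$ and vanishes on its orthogonal complement. Therefore

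$$
\|\mathcal C\|=v(1+\tau),\qquad \mathrm{Tr}(\mathcal C)=v(p+\tau)\ge2/H,\qquad r(\mathcal C)\le p\le r .
$$

Assumption 2.3(i) holds because $k(x,x)\le2$.

For (ii), note that $r(\mathcal C)^{-1/d}\ge p^{-1/d}\ge hH^{1/d}$. Thus the cell containing $x$ never contributes to a tail integral. The tail with index $m'\ge m$ vanishes. For $m'<m$, the tail is at most $\tau v\le\nu_{m-1}\|\mathcal C\|\le\nu_{m'}\|\mathcal C\|$.

(b) We use the following case of [18, Theorem 2.5]. Suppose that $M\ge2$, that $M+1$ parameters are pairwise at distance at least $2\delta$, and that their laws satisfy $\mathrm{KL}(\mathbb P_a,\mathbb P_0)\le\frac1{16}\log M$ for all $a$. Then every estimator errs by at least $\delta$, with probability at least $1/5$, under one of these laws.

Let $\tau=\min\{1,\nu_{m-1},\sqrt{\log M/(4N)}\}$, which we may assume is positive. Take as hypotheses the $M$ operators $\mathcal C_{F,\tau}$ and the operator $\mathcal C_0$ with $\Sigma=\mathrm{Id}_p$. By (a), they all belong to the class and have norm at most $2v$. For $F\ne F'$,

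$$
\|\mathcal C_{F,\tau}-\mathcal C_0\|=\tau v,\qquad
\|\mathcal C_{F,\tau}-\mathcal C_{F',\tau}\|=\tau v\sqrt{1-\Big(\frac{\#(F\cap F')}{\#F}\Big)^2}\ge\frac{\tau v}2 .
$$

All hypotheses use the same cells, so observing one sample path is equivalent to observing a vector with law $\mathcal N(0,\Sigma)$. The divergence of each alternative from $\mathcal C_0$ is therefore

$$
\frac N2\big(\tau-\log(1+\tau)\big)\le\frac{N\tau^2}4\le\frac{\log M}{16}.
$$

The cited bound with $\delta=\tau v/4$ gives $\mathcal M\ge\tau/40$. ∎
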